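# Adversarial Lipschitz Bandits with Binary Rewards: Five Hidden Parameters Can Be Asymptotically as Hard as Infinitely Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit learning with binary rewards of mean $\varphi(\theta,z_t)$. The function $\varphi$ is known and Lipschitz, the learner picks $\theta\in[0,1]^d$, and an oblivious opponent picks a hidden parameter $z_t\in[0,1]^k$. If $z_t$ is constant, or has a bounded density, the regret exponent is at most $(k+1)/(k+2)$ for every $d$. We show that in general $k$ does not control the exponent. For every $d$ there is a $\varphi$ with $k=5$ whose minimax regret is $\Theta(T^{(d+1)/(d+2)})$ for all $T\ge\exp\exp(Cd)$. This is the rate against an unrestricted Lipschitz opponent. When $d\ge\log_2T$, a model with $O(\ln\ln T)$ parameters can force regret $\Omega(T/\ln^3T)$. For smoothness of order $s$ in $z$, the full curse of dimensionality can occur if $s<k/4$ and cannot if $s>k/2$. The intermediate range is left open. The proof rests on an exact multiscale factorization of the identity matrix, built from Gauss sums over a tower of finite fields.

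## Introduction

A learner and an opponent play for $T$ rounds. Both know a *model* $\varphi:\Theta\times Z\to[0,1]$, where $\Theta=[0,1]^d$ and $Z=[0,1]^k$. The opponent fixes in advance distributions $\mu_1,\dots,\mu_T$ on $Z$, which may be Dirac masses. In round $t$ the learner picks $\theta_t\in\Theta$, and $z_t\sim\mu_t$ is drawn independently. The learner sees only a reward $Y_t\in\{0,1\}$ of mean $\varphi(\theta_t,z_t)$. With $f_t(\theta)=\int\varphi(\theta,z)\mu_t(dz)$, the **cumulative regret** is

$$R_T\stackrel{\rm def}{=}\max_{\theta\in\Theta}\sum_{t=1}^Tf_t(\theta)-\mathbb E\sum_{t=1}^Tf_t(\theta_t).$$

We write $R_T^*(\varphi)$ for its minimax value, and ask whether a small $k$ protects the learner from a large $d$.

*Previous results.* Maillard and Munos [1] obtained regret $\tilde O(\sqrt{dT})$ for Lipschitz rewards under full information. Under bandit information the rate becomes $T^{(d+1)/(d+2)}$ [2–4], with instance-dependent improvements in [5]. The usual lower bound hides a bump somewhere in $\Theta$, so its opponent uses at least $d$ parameters.

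Restricting the opponent can remove this curse. If the rewards come from a known list of $N$ functions, the problem is a linear bandit with regret $\tilde O(\sqrt{NdT})$ [6]. Opponents confined to a Hilbert space are treated in [7, 8]. Foster et al. [9] show that adversarial regret is governed by the complexity of the convex hull of the model, but do not evaluate that complexity for Lipschitz models.

The closest lower bounds are those of Du et al. [10] and Lattimore et al. [11]. Using nearly orthogonal vectors, they show that a small error in a linear model can hide one good action among exponentially many. Their error term is unstructured. Here it must itself be a Lipschitz function of $z$, at every scale. A direct use of their idea gives only an effective dimension $k+k^2/2$ (Theorem 3(a)).

*Motivations:* Section 2.3 of [1] suggests that bandit feedback is manageable when each reward function has a short description, and illustrates this with a hidden label from a finite set. In ad placement, the application mentioned there, the hidden object is a user, who is more naturally described by a few real numbers.

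If this parameter never changes, its dimension is indeed what matters. Cover $Z$ at precision $\varepsilon$, keep one optimal action for each point of the cover, and run a finite bandit algorithm. The regret is $O(T^{(k+1)/(k+2)})$ for every $d$. One might therefore expect the rate to be governed by $\min(d,k)$ in general.

*What we do:* Section 1 shows that this guess is false for every $k$, and that for $k\ge5$ the worst-case exponent depends on $d$ alone (Theorem 1). The main step is a construction of "needles" (Theorem 2). We also treat shorter horizons (Theorem 3) and give two conditions under which a small $k$ does help (Theorem 4). Section 2 applies the lower bound to the classification and regression problems of [1], including a version with noiseless feedback. The theorems are proved in the appendices.

## 1 Adversarial learning with a hidden parameter

All distances are in the supremum norm. For $s>0$, let $\|g\|_s$ be the Hölder norm. It is the largest among the suprema of the absolute values of the partial derivatives of order at most $\lceil s\rceil-1$, and the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$.

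**Assumption A1($s$).** For every $z$ the function $\varphi(\cdot,z)$ is 1-Lipschitz, and $\|\varphi(\theta,\cdot)\|_s\le1$ for every $\theta$.

A model satisfying A1(1) is called *Lipschitz*.

### 1.1 The minimax regret

Under A1($s$), there is a universal constant $C$ such that

$$R_T^*(\varphi)\le C\,T^{(d+1)/(d+2)}.\tag{1}$$

Indeed, a $K$-armed adversarial bandit has regret $O(\sqrt{KT})$ [12], and we may use a grid with $\lfloor T^{1/(d+2)}\rfloor$ points per side. This strategy ignores the model entirely. Our main result says that it can nevertheless be optimal.

**Theorem 1.** *Let $s<k/4$, for example $s=1$ and $k=5$. There is a constant $C=C(k,s)$ with the following property. For every $d\ge1$ there is a model $\varphi$ satisfying A1($s$) such that*

$$R_T^*(\varphi)\ge\tfrac1{56}\,T^{(d+1)/(d+2)}\qquad\text{for all }T\ge\exp\exp(Cd).$$

*The bound holds even if the opponent is restricted to i.i.d. parameters.*

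The proof is in Appendix B.

*Remark 1.* Consequently, for $k\ge5$, no bound $C(d)\,T^{1-c}$ with $c>0$ independent of $d$ holds for all Lipschitz models, however fast $C(d)$ grows. By averaging, the lower bound also holds for opponents restricted to deterministic sequences.

### 1.2 Needles

**Definition 1.** A family of *$K$ needles with gap $\gamma$* consists of probability measures $\mu^1,\dots,\mu^K$ on $Z$ and functions $g_1,\dots,g_K$ on $\mathbb R^k$, vanishing outside $Z$, such that

$$\|g_j\|_s\le1,\qquad|g_j|\le2\gamma,\qquad\int g_j\,d\mu^i=\gamma\,\mathbb I_{\{i=j\}}.$$

Both $K$ and $\gamma$ can always be decreased. When the parameters follow $\mu^i$, action $i$ has an advantage $\gamma$, and every other action returns a fair coin.

Dirac masses and disjoint bumps give a gap of order $K^{-s/k}$. The gap can in fact decay more slowly than any power of $K$.

**Theorem 2.** *Let $s<k/4$. There is $C_0=C_0(k,s)$ such that, for every $K\ge16$, there are $K$ needles with gap $K^{-C_0/\ln\ln K}$.*

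The proof is in Appendix A. To see the idea, regard $z\sim\mu^i$ as a random message about $i$, and $g_j(z)$ as the output of a receiver who holds $j$. They must test whether $i=j$ with no bias. A message with $N$ possible values occupies $N$ cells of $Z$, so smoothness limits its effect on the output to about $N^{-s/k}$.

A fingerprint [13, 14] tests equality with a short message and a small bias. We construct a fingerprint whose bias can be reproduced exactly by a second short message with a *uniformly small output*, provided we know the first coordinate at which $i$ and $j$ differ. Locating that coordinate is another equality test, on shorter strings, so we can recurse. Each step lengthens the message and shrinks the output, and the shrinking wins when $s<k/4$.

### 1.3 Fewer parameters and shorter horizons

**Theorem 3.** *In each case below there is a Lipschitz model $\varphi$, depending on $T$, with the stated regret.*

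*(a) Let $k,d\ge1$ and $\kappa=\min(d,k+k^2/2)$. For $T\ge T_0(k)$,*
$$R_T^*(\varphi)\ge c(k)\,T^{(\kappa+1)/(\kappa+2)}/\sqrt{\ln T}.$$

*(b) Let $T\ge16$, $d\ge\log_2T$ and $k\ge4\lceil\log_2\log_2T\rceil+2$. Then, for a universal $c>0$,*
$$R_T^*(\varphi)\ge c\,T/\ln^3T.$$

The proof is in Appendix C. Part (a) refutes the $\min(d,k)$ guess even for $k=1$. Part (b) avoids the doubly exponential horizon of Theorem 1, at the price of a slowly growing $k$.

### 1.4 When the hidden dimension does help

**Theorem 4.** *Assume A1($s$) and $T\ge2$. There is $C=C(k,s)$ such that:*

*(a) If $s>k/2$, then $R_T^*(\varphi)\le C\sqrt{d\ln T}\;T^{1/2+k/(4s)}$.*

*(b) If each $\mu_t$ is required to have a density bounded by $\Lambda$, the minimax regret is at most $C(\sqrt{d\ln T}+\sqrt\Lambda)\,T^{(k+s)/(k+2s)}$.*

The proof, in Appendix D, is a short adaptation of known arguments [17, 18], and the rates are of the kind familiar from kernel bandits [7, 8]. We include it to delimit Theorem 1. Together, the two results show that the smoothness needed for an exponent bounded away from one, uniformly in $d$, is proportional to $k$. For Lipschitz models with $k=1$ and $d\ge2$, Theorems 3 and 4 place the worst-case exponent in $[5/7,3/4]$.

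## 2 Applications to learning problems

### 2.1 Online classification with hidden inputs

In [1, Section 2.3], the learner sees an input $x_t$, predicts with a stochastic classifier $g_\theta(\cdot|x_t)$, and is told whether the prediction was right. For two labels, the regret bound given there is $\tilde O(\sqrt{dT})$.

Suppose instead that the classifier runs on the user's side, so that the learner sees the success bit but not $x_t$. Take $g_\theta(1|x)=\varphi(\theta,x)$ from Theorem 1, and let the true label always be 1. For $T\ge\exp\exp(Cd)$, hiding a five-dimensional input raises the regret to order $T^{(d+1)/(d+2)}$.

### 2.2 Online regression with noiseless feedback

The noise in the rewards can be replaced by one more hidden parameter.

**Corollary 1.** *For every $d$ there are regression functions $g_\theta:[0,1]^6\to[0,1]$, 1-Lipschitz in $\theta\in\Theta$ and in the input, with the following property. A learner who observes only the exact loss $|g_{\theta_t}(x_t)-1|$ has regret at least $T^{(d+1)/(d+2)}/1008$ against some i.i.d. inputs, for every $T\ge\exp\exp(Cd)$.*

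*Proof.* For $p\in[0,1]$, let $H_p$ be the law on $[0,1]$ with density $1+(p-\frac12)(2y-1)$. It is affine in $p$ and has mean $5/12+p/6$. Its density is at least $1/2$, and its distribution function is $\frac14$-Lipschitz in $p$. Its quantile function $G(p,u)$ is therefore 2-Lipschitz in $u$ and $\frac12$-Lipschitz in $p$.

Take $\varphi$ from Theorem 1 with $k=5$ and $s=1$. Set $g_\theta(z,u)=G(\varphi(\theta,z),u)/3$, and draw $u_t$ uniformly and independently of $z_t$. Then $3g_\theta(z_t,u_t)$ has law $H_{f_t(\theta)}$. A learner in the binary game can simulate this observation by sampling from $H_{Y_t}$, and its regret is then 18 times that of the regression learner. Theorem 1 concludes. ∎

## 3 Conclusion

A Lipschitz description of the rewards by five real numbers need not improve the asymptotic bandit regret at all. For $k\ge5$, the worst-case rate is $T^{(d+1)/(d+2)}$, up to universal constants.

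Our hard models are constructed for the purpose, and for fixed $k$ they reach this rate only at horizons doubly exponential in $d$. We do not know whether such horizons are necessary. We have also not located the critical smoothness within $[k/4,k/2]$. In particular, for Lipschitz models with $k\in\{2,3,4\}$, it remains open whether the exponent tends to one with $d$.

## A Proof of Theorem 2 (needles)

Write $\alpha=s/k$. We use two elementary properties of the Hölder norm on $\mathbb R^k$.

- **Scaling.** For $0<\rho\le1$, we have $\|\rho^sg((\cdot-z_0)/\rho)\|_s\le\|g\|_s$.
- **Gluing.** If functions of norm at most $1/2$ are supported in cubes with disjoint interiors, their sum has norm at most 1. Indeed, at most two of them contribute at any pair of points.

Fix a bump $\psi$ supported in the unit cube, with $\|\psi\|_s\le1/2$ and $0\le\psi\le c_0$, whose value at the centre is $c_0>0$. For $s=1$, a pyramid gives $c_0=1/4$ in every dimension.

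### A.1 From factorizations to needles

**Definition 2.** A matrix $M$ has *type $(N,a)$* if $M(i,j)=\sum_wp_i(w)\,y_j(w)$, where $w$ ranges over at most $N$ *messages*, each $p_i$ is a probability vector, and the *outputs* satisfy $|y_j(w)|\le a$.

Let $M$ and $M'$ have types $(N,a)$ and $(N',a')$. Their entrywise product has type $(NN',aa')$: send two independent messages and multiply the outputs. The matrices $M\pm M'$ have type $(N+N',a+a')$: choose between the two representations with probabilities proportional to $a$ and $a'$, and divide the signed output by the probability of that choice.

**Lemma 1.** *Suppose that the $K\times K$ identity matrix equals $M_0+\dots+M_H$, where $M_h$ has type $(N_h,a_h)$ with*
$$a_h\le2^{-h},\qquad2^{(1+s)h}a_hN_h^\alpha\le\Gamma.$$
*Then there are $K$ needles with gap $\gamma=c_02^{-1-2s}/\Gamma$.*

*Proof.* Let $p_i^h$ and $y_j^h$ represent $M_h$. Split the cube $[2^{-h-1},2^{-h}]^k$ into $\lceil N_h^{1/k}\rceil^k$ equal cells. Their side is $\rho_h\ge2^{-h-2}N_h^{-1/k}$. Assign one cell to each message $w$.

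On that cell, let $g_j$ be the multiple of the rescaled bump whose central value is $2^{h+1}\gamma\,y_j^h(w)$. The absolute value of this number is at most $2\gamma$. It is also at most
$$2^{h+1}\gamma a_h\le c_0\,2^{-sh-2s}N_h^{-\alpha}\le c_0\rho_h^s.$$
Scaling and gluing give $\|g_j\|_s\le1$.

Let $\mu^i$ put mass $2^{-h-1}p_i^h(w)$ at the centre of the cell, and its remaining mass at the origin, where every $g_j$ vanishes. Then $\int g_j\,d\mu^i=\gamma\sum_hM_h(i,j)=\gamma\,\mathbb I_{\{i=j\}}$. ∎

### A.2 Cancelling the bias

Let $X$ be a finite abelian group. A function $F$ on $X^m$ is said to have type $(N,a)$ if the matrix $(F(i-j))_{i,j\in X^m}$ does.

**Lemma 2.** *Let $A$ have type $(N,1)$, with $A(0)=1$. Let $S_1,\dots,S_m$ have type $(N,a)$ and satisfy:*

1. *$S_r(x)=0$ if $x_r=0$;*
2. *$S_r(x)=A(x)$ if $r$ is the first nonzero coordinate of $x$.*

*If $2^{1+s}m^{1+\alpha}aN^\alpha\le1$, there are $|X|^m$ needles with gap $c_02^{-1-2s}N^{-\alpha}$.*

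*Proof.* Let $x^{(l)}$ be $x$ with all coordinates after the $l$-th set to zero, and let $E_l(x)=\mathbb I_{\{x^{(l)}=0\}}$. For $0\le l\le m$,

$$E_l(x)=A(x^{(l)})-\sum_{r=1}^lS_r(x^{(l)})\,E_{r-1}(x).\tag{2}$$

Indeed, both sides equal 1 if $x^{(l)}=0$. Otherwise, let $r^*\le l$ be the first nonzero coordinate. The terms with $r<r^*$ vanish by the first condition. Those with $r>r^*$ vanish because $E_{r-1}(x)=0$. The remaining term equals $A(x^{(l)})$.

Substituting (2) into itself repeatedly gives $E_m=\sum_{h=0}^mM_h$, where, with $r_0=m+1$,

$$M_h(x)=(-1)^h\sum_{m\ge r_1>\dots>r_h\ge1}A\big(x^{(r_h-1)}\big)\prod_{t=1}^hS_{r_t}\big(x^{(r_{t-1}-1)}\big).$$

Truncation preserves types, since $(i-j)^{(l)}=i^{(l)}-j^{(l)}$. There are at most $m^h$ summands, each of type $(N^{h+1},a^h)$. Hence $M_h$ has type $(m^hN^{h+1},(ma)^h)$.

By hypothesis, $ma\le1/2$ and
$$2^{(1+s)h}(ma)^h(m^hN^{h+1})^\alpha\le N^\alpha.$$
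Since $(E_m(i-j))_{i,j}$ is the identity matrix, Lemma 1 applies with $\Gamma=N^\alpha$. ∎

### A.3 A tower of fields

Let $q$ be a power of two and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. All expectations in this subsection are uniform over $\mathbb F_q$. We need the classical Gauss sum bound for Gold functions [15], whose proof we recall.

**Lemma 3.** *Let $\sigma\ge2$ be a power of two, let $\beta\in\mathbb F_q\setminus\{0\}$, and let $\ell:\mathbb F_q\to\mathbb F_2$ be $\mathbb F_2$-linear. Then*
$$\big|\mathbb E_u(-1)^{\mathrm{Tr}(\beta u^{\sigma+1})+\ell(u)}\big|\le\sigma/\sqrt q.$$

*Proof.* Call the exponent $F(u)$. The square of the expectation is $\mathbb E_h\mathbb E_u(-1)^{F(u+h)+F(u)}$. Since $\mathrm{Tr}(y)=\mathrm{Tr}(y^\sigma)$,
$$F(u+h)+F(u)=F(h)+\mathrm{Tr}\big(u^\sigma(\beta h+\beta^\sigma h^{\sigma^2})\big).$$
The map $u\mapsto u^\sigma$ is a bijection, so the inner expectation vanishes unless $\beta h+\beta^\sigma h^{\sigma^2}=0$. This equation has at most $\sigma^2$ solutions. ∎

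Because $\alpha<1/4$, we can fix a positive integer $L$ such that

$$\frac{1-L}2+\alpha(2L+1)\le-1.\tag{3}$$

For $m\ge1$, put $q_l=2^{2^{l-1}}$, $Q=q_{m+1}$ and $q=Q^L$. Since $q_{l+1}=q_l^2$, we have the tower
$$\mathbb F_{q_1}\subset\mathbb F_{q_2}\subset\dots\subset\mathbb F_{q_{m+1}}=\mathbb F_Q\subset\mathbb F_q.$$
We apply Lemma 2 with
$$X=\mathbb F_Q,\qquad N=q^2Q,\qquad a=\sqrt{Q/q}.$$

*The fingerprint.* For $x\in\mathbb F_Q^m$ and $u,v\in\mathbb F_q$, define
$$B_x(u,v)=\mathrm{Tr}\Big(\sum_{l=1}^mx_l\,(uv^{q_l}+u^{q_l}v)\Big),\qquad A(x)=\mathbb E_{u,v}(-1)^{B_x(u,v)}.$$
The form $B_x(u,v)$ is $\mathbb F_2$-linear in each of $x$, $u$ and $v$, and $A(0)=1$. Use the message $(u,v,B_i(u,v))$ with $u,v$ uniform, and the output $(-1)^{B_i(u,v)+B_j(u,v)}$. There are $2q^2\le N$ messages, so $A$ has type $(N,1)$.

*The corrections.* For $1\le r\le m$, choose $\lambda_r\in\mathbb F_{q_{r+1}}\setminus\mathbb F_{q_r}$. Then
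$$\beta_r\stackrel{\rm def}{=}\lambda_r^{q_r}+\lambda_r\ne0,\qquad\text{whereas}\qquad\lambda_r^{q_l}+\lambda_r=0\quad\text{for all }l>r.$$
Expanding along the line $v=\lambda_ru+c$ gives
$$B_x(u,\lambda_ru+c)=\mathrm{Tr}\Big(\sum_{l=1}^mx_l(\lambda_r^{q_l}+\lambda_r)\,u^{q_l+1}\Big)+B_x(u,c).$$
If $x_1=\dots=x_{r-1}=0$, only the term $l=r$ survives in the sum. We therefore set
$$S_r(x)=\mathbb I_{\{x_r\ne0\}}\;\mathbb E_c\,\mathbb E_u(-1)^{\mathrm{Tr}(x_r\beta_ru^{q_r+1})+B_x(u,c)}.$$
The pair $(u,\lambda_ru+c)$ is uniform on $\mathbb F_q^2$, so both conditions of Lemma 2 hold.

To find the type of $S_r$, use the message $(c,\;B_i(\cdot,c),\;i_r)$ with $c$ uniform. Its second entry is one of the $q$ linear maps $\mathbb F_q\to\mathbb F_2$, so there are at most $q^2Q=N$ messages. For $x=i-j$, the message and $j$ together determine $x_r$ and the linear map $B_x(\cdot,c)$. The output can thus be
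$$\mathbb I_{\{x_r\ne0\}}\;\mathbb E_u(-1)^{\mathrm{Tr}(x_r\beta_ru^{q_r+1})+B_x(u,c)}.$$
By Lemma 3, its absolute value is at most $q_r/\sqrt q\le a$. Hence $S_r$ has type $(N,a)$.

*Conclusion of the proof.* By (3), we have $aN^\alpha\le1/Q=2^{-2^m}$ and $N^\alpha\le Q^L$. For all large $m$, Lemma 2 therefore gives $Q^m$ needles with gap at least $c_02^{-1-2s}Q^{-L}$.

Given a large $K$, take the least $m$ with $2^{m2^m}\ge K$. Then $m\ge\frac12\log_2\log_2K$. By minimality, $Q^{(m-1)/2}<K$. The gap is thus at least
$$c_02^{-1-2s}K^{-2L/(m-1)}\ge K^{-C_0/\ln\ln K}$$
for a suitable $C_0$. Enlarging $C_0$ covers the remaining $K\ge16$. ∎

## B Proof of Theorem 1

Let $2\le K\le n^d$. Split $\Theta$ into $n^d$ equal cubes and select $K$ of them. Let $\pi_j$ be the pyramid of height 1 supported in the $j$-th cube, which is $2n$-Lipschitz. The next lemma is the standard change-of-measure argument of [19].

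**Lemma 4.** *Given $K$ needles with gap $\gamma\le1/(4n)$, the model*
$$\varphi(\theta,z)=\tfrac12+\sum_j\pi_j(\theta)g_j(z)$$
*satisfies A1($s$). If $16\gamma^2T\le K$, every learner has $R_T\ge\gamma T/7$ against one of the opponents $\mu_t\equiv\mu^i$.*

*Proof.* Assumption A1($s$) holds because the $\pi_j$ have disjoint supports, $2\gamma\le1/2$, and $2n\cdot2\gamma\le1$.

Against $\mu^i$, the reward is Bernoulli with mean $\frac12+\gamma\pi_i(\theta_t)$, conditionally on the past and on $\theta_t$. Let $\mathbb P_i$ be the resulting law of the game, and let $\mathbb P_0$ be its law when all rewards are fair coins. Let $T_i$ count the rounds with $\pi_i(\theta_t)>0$. Then $R_T\ge\gamma(T-\mathbb E_iT_i)$.

We have $-\frac12\ln(1-4\gamma^2)\le4\gamma^2$, so the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\gamma^2\,\mathbb E_0T_i$. By Pinsker's inequality,
$$\mathbb E_iT_i\le\mathbb E_0T_i+T\sqrt{2\gamma^2\,\mathbb E_0T_i}.$$
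Since $\sum_iT_i\le T$, the average of the right-hand side over $i$ is at most
$$T/K+T\sqrt{2\gamma^2T/K}\le T\big(\tfrac12+\tfrac1{\sqrt8}\big)\le\tfrac67T.\qquad∎$$

We now build one model for all horizons. For $b\ge1$, put
$$n_b=2^b,\qquad K_b=n_b^d,\qquad\gamma_b=\frac1{4n_b},\qquad Z_b=\Big[\frac1{b+1},\frac1b\Big]^k.$$
The cube $Z_b$ has side $\rho_b=1/(b(b+1))$. Call $b$ *admissible* if $K_b\ge16$ and

$$\tfrac12\rho_b^s\,K_b^{-C_0/\ln\ln K_b}\ge\gamma_b.\tag{4}$$

For admissible $b$, transport the needles of Theorem 2 to $Z_b$ and scale them down. This gives $K_b$ needles with gap $\gamma_b$, whose functions $g_{b,j}$ are supported in $Z_b$ and have norm at most $1/2$. Let $\pi_{b,j}$ be the corresponding pyramids, and set
$$\varphi(\theta,z)=\tfrac12+\sum_{b\text{ admissible}}\ \sum_{j=1}^{K_b}\pi_{b,j}(\theta)\,g_{b,j}(z).$$
The series converges uniformly. For each $z$, at most one $b$ contributes. For each $\theta$ and $b$, at most one $j$ contributes. By gluing, $\varphi$ satisfies A1($s$). On $\Theta\times Z_b$ it coincides with the model of Lemma 4.

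Let $T\ge\exp\exp(Cd)$, and choose $b$ with $T^{1/(d+2)}\le n_b<2T^{1/(d+2)}$. Then $K_b\ge T^{1/3}$. For $C$ large this gives $\ln\ln K_b\ge2C_0d$, so the left-hand side of (4) is at least $\frac12\rho_b^sn_b^{-1/2}$. Moreover, $n_b\ge\exp(\exp(Cd)/(3d))$ exceeds any prescribed constant when $C$ is large. Hence $b$ is admissible for a suitable $C=C(k,s)$.

Finally, $16\gamma_b^2T=T/n_b^2\le K_b$, and Lemma 4 gives
$$R_T^*(\varphi)\ge\frac T{28\,n_b}\ge\frac1{56}\,T^{(d+1)/(d+2)}.\qquad∎$$

## C Proof of Theorem 3

Here $s=1$ and $c_0=1/4$.

**(a)** We use nearly orthogonal vectors, as in [10, 11]. Put
$$K=\lceil T^{\kappa/(\kappa+2)}\rceil,\qquad N=\lceil K^{2/(k+2)}\rceil,\qquad\delta=\sqrt{4\ln K/N}.$$
For $T\ge T_0(k)$ we have $\delta\le1/2$. By Hoeffding's inequality and a union bound, there are $u_1,\dots,u_K\in\{\pm1\}^N$ with $|\langle u_i,u_j\rangle|/N\le\delta$ for $i\ne j$.

The matrix $M_0(i,j)=\langle u_i,u_j\rangle/N$ has type $(2N,1)$: send a random coordinate of $u_i$ together with its index. The matrix $M_1=I-M_0$ has type $(K,\delta)$: send $i$. Lemma 1 applies with
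$$\Gamma\le C(k)\,K^{2/(k(k+2))}\sqrt{\ln K}\le C(k)\,K^{1/\kappa}\sqrt{\ln K}.$$
We thus have $K$ needles with gap $\gamma=cK^{-1/\kappa}/\sqrt{\ln K}$, for any small enough $c=c(k)$.

Take $n=\lceil K^{1/d}\rceil\le2K^{1/\kappa}$. For small $c$ we have $\gamma\le1/(4n)$. Since $T\le K^{1+2/\kappa}$, we also have $16\gamma^2T\le K$. Lemma 4 gives the claim.

**(b)** We combine Lemma 2 with the restriction of a polynomial to a random line, a device from [16]. Let $D=\lceil\log_2\log_2T\rceil$ and $m=2^D$. Let $q$ be the power of two in $[64D^2m^4,128D^2m^4)$.

Index the coordinates of $x\in\mathbb F_q^m$ by $r\in\{0,1\}^D$, in any order. Let $\tilde x$ be the multilinear polynomial with $\tilde x(r)=x_r$. With $v$ uniform on $\mathbb F_q^D$, define
$$A(x)=\mathbb P_v(\tilde x(v)=0),\qquad S_r(x)=\mathbb I_{\{x_r\ne0\}}A(x).$$
The two conditions of Lemma 2 are immediate. The message $(v,\tilde\imath(v))$ shows that $A$ has type $(q^{D+1},1)$.

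For $S_r$, send $v$ and the polynomial $\tau\mapsto\tilde\imath(r+\tau v)$, which has degree at most $D$. The receiver can then compute $\tau\mapsto\tilde x(r+\tau v)$, whose constant term is $x_r$. It outputs 0 if $x_r=0$. Otherwise it outputs the fraction of nonzero $\tau$ that are roots, which is at most $D/(q-1)$. For each $\tau\ne0$ the point $r+\tau v$ is uniform, so the mean output is $S_r(x)$. Hence $S_r$ has type $(N,a)$ with $N=q^{2D+1}$ and $a=2D/q$.

Since $k\ge4D+2$, we have $N^\alpha\le\sqrt q$, and so
$$4m^{1+\alpha}aN^\alpha\le8Dm^2/\sqrt q\le1.$$
Lemma 2 gives $q^m\ge T$ needles with gap $\gamma=1/(32\sqrt q)$. Apply Lemma 4 with $K=T$ and $n=2$. The regret is at least $T/(224\sqrt q)$, and $\sqrt q=O(\ln^3T)$. ∎

## D Proof of Theorem 4

Restrict the learner and the comparator to a grid of $T^d$ points, at a cost of at most 1 in regret. The learner now has finitely many deterministic strategies. By the minimax theorem, as in [18], it suffices to bound the Bayesian regret for every finitely supported prior on the allowed sequences $(\mu_1,\dots,\mu_T)$.

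Let $\theta^*$ be the best grid point for the sequence drawn. Condition on the history before round $t$. Let $p$ be the posterior law of $\theta^*$, and play $\theta_t\sim p$. Let $\nu$ be the posterior mean of $\mu_t$, and let $\nu_v$ be its posterior mean given $\theta^*=v$. Following [17], define
$$M(u,v)=\sqrt{p_up_v}\int\varphi(u,z)\,(\nu_v-\nu)(dz).$$
The conditional regret of the round is $\operatorname{tr}M$. By Pinsker's inequality, the information gained about $\theta^*$ in this round is at least $2\|M\|_F^2$. The total expected information is at most $d\ln T$.

Split $Z$ into $n^k$ equal cubes, and approximate $\varphi(u,\cdot)$ on each by its Taylor polynomial of degree $\lceil s\rceil-1$. The approximants lie in a space of dimension $N\le Cn^k$, and the remainders $e_u$ satisfy $|e_u|\le\varepsilon=Cn^{-s}$. Accordingly, $M=M_0+M_1$ with $\operatorname{rank}M_0\le N$. If $\Pi$ is the orthogonal projection onto the range of $M_0$, then
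$$\operatorname{tr}M=\operatorname{tr}(\Pi M)+\operatorname{tr}((I-\Pi)M_1)\le\sqrt N\,\|M\|_F+\eta,$$
where $\eta$ is any uniform bound on $|\operatorname{tr}((I-\Pi)M_1)|$. Summing over rounds and applying the Cauchy–Schwarz inequality bounds the regret by

$$\sqrt{NTd\ln T/2}+T\eta+1.\tag{5}$$

**(a)** We have $|M_1(u,v)|\le2\varepsilon\sqrt{p_up_v}$. Thus $|\operatorname{tr}M_1|\le2\varepsilon$ and $\|M_1\|_F\le2\varepsilon$, so we may take $\eta=2\varepsilon(1+\sqrt N)$. Choose $n=\lceil T^{1/(2s)}\rceil$ in (5).

**(b)** Identify measures with their densities. Then $M_1(u,v)$ is the $L^2(Z)$ inner product of $\sqrt{p_u}\,e_u$ and $\sqrt{p_v}\,(\nu_v-\nu)$. Moreover,
$$\sum_up_u\|e_u\|_2^2\le\varepsilon^2,\qquad\sum_vp_v\|\nu_v-\nu\|_2^2\le\Lambda.$$
The nuclear norm of $M_1$ is therefore at most $\varepsilon\sqrt\Lambda$, and we may take this value for $\eta$. Choose $n=\lceil T^{1/(k+2s)}\rceil$ in (5). ∎
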